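# Global Solution of Variational Bayesian Factor Analysis and Multi-view CCA with a Noise-scaled Isotropic Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor analysis and multi-view canonical correlation analysis are matrix factorization models with an unknown diagonal or block-diagonal noise covariance. Their likelihood can have several local maxima, and its maximizer can have zero noise variances. In this paper, we show that the variational Bayesian (VB) approximation has neither defect under three conditions: the matrix is fully observed, the prior on the loadings is scaled by the noise covariance with one fixed variance for all components, and the model has full rank, so that the dimensionality is selected by VB. More specifically, the free energy minimized over the factors is *geodesically convex* in the noise covariance. For any data whose views have non-singular sample covariances, the VB estimate is unique and non-degenerate. The standard VB iteration converges to it from every full-rank initialization, and an iterated SVD computes it in a polynomial number of steps, with a bound that does not depend on the data. We further consider Gaussian noise, small views, and incoherent signals that are not too strong. There, with an explicit prior variance, the estimate recovers the true rank down to the spectral threshold of the problem with known noise covariance.

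**Keywords:** variational Bayes, factor analysis, canonical correlation analysis, geodesic convexity, automatic dimensionality selection

## 1. Introduction

When variables are measured by different instruments or in different units, their noise levels differ and have to be learned together with the low-rank signal. *Factor analysis* (FA) does this with a diagonal noise covariance. Probabilistic *canonical correlation analysis* (CCA) (Bach and Jordan, 2005) and its multi-view extension use one covariance block for each group of variables, called a *view*.

These models are much harder to fit than principal component analysis (PCA). The FA likelihood can have several local maxima (Rubin and Thayer, 1982). Its maximizer may have a zero noise variance, which is called a *Heywood case* (Jöreskog, 1967). Even deciding whether a matrix splits into a diagonal part and a positive semidefinite part of given rank is NP-hard (Tunçel et al., 2022).

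Several approaches replace the likelihood by another criterion. Minimum trace FA is a convex relaxation (Saunderson et al., 2012), but its solution depends on the units of the variables. Kao and Van Roy (2013) penalized a rescaled model and fitted the scaling by coordinate ascent. In high dimensions, dedicated spectral procedures estimate the subspace (Zhang et al., 2022), the signal (Leeb and Romanov, 2021), or the number of factors (Dobriban and Owen, 2019; Fan et al., 2022).

The *variational Bayesian* (VB) approximation estimates the signal, the noise, and the rank from one objective, and is widely used for FA and CCA (Ghahramani and Beal, 2000; Wang, 2007; Zhao and Yu, 2009; Klami et al., 2013). This objective, the *free energy*, is non-convex and is minimized by local search. Nakajima et al. (2013) found its global minimizer for isotropic noise of known variance. The solution shrinks the singular values of the data, and they proposed a numerical search when the single noise variance is unknown. Nakajima et al. (2015) gave conditions for rank recovery, again under isotropic noise. A grid search is not feasible when there are as many noise parameters as variables.

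In this paper, we show that no such search is needed when the prior on the loadings is scaled by the noise. The key is a property of the shrinkage rule $\gamma\mapsto\widehat\gamma$ of Nakajima et al. (2013): the product $\gamma(\gamma-\widehat\gamma)$ is increasing. This makes the free energy, minimized over the factors, convex along the geodesics of the positive-definite cone. We obtain four results:

1. **Uniqueness.** If the sample covariance of each view is non-singular, the VB estimates of the signal and the noise are unique, and no Heywood case occurs (Theorem 2).

2. **Global convergence.** Under the same condition, every local minimum of the free energy is global. The standard VB iteration reaches a global minimum from every full-rank initialization (Theorem 3).

3. **Polynomial complexity.** An iterated singular value decomposition (SVD) converges linearly. The bound on the number of iterations is polynomial in the matrix size and the prior variance, and does not involve the data (Theorem 4).

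4. **Rank recovery.** For Gaussian noise, small views, and incoherent signals of limited strength, VB with an explicit prior variance estimates the noise consistently. It finds the true rank down to the spectral threshold for known noise, and no bound on the ratio of the noise variances is needed (Theorem 5 and Corollary 2).

We assume throughout a fully-observed matrix and a noise-scaled prior with one fixed variance. The model must have enough components, and $\min(L,M)$ always suffice for an $L\times M$ matrix. Learning a separate prior variance for each component is not covered.

Two ingredients have a long history. Jöreskog (1967) reduced the FA likelihood to a spectral function of the whitened data, and Khamaru and Mazumder (2019) optimized that function by successive linearization. Geodesic convexity is a standard tool in robust covariance estimation (Wiesel, 2012; Sra and Hosseini, 2015; Yi and Tyler, 2021). To our knowledge, it has not been noticed that the VB free energy has this property.

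Section 2 introduces the model, and Section 3 states the results on optimization. Section 4 specializes them to FA and CCA, and Section 5 treats rank recovery. Section 6 discusses extensions and limitations, and Section 7 concludes. The proofs of the theorems are in the appendices.

## 2. Formulation

In this section, we describe the noise structures (Section 2.1), the model (Section 2.2), and its VB approximation (Section 2.3). We write $|\cdot|$ for the determinant, $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_{\mathrm{Fro}}$ for the Frobenius norm, and $\gamma_h(\cdot)$ for the $h$-th largest singular value.

### 2.1 Noise Structures

Let $\mathcal A$ be a linear space of real $L\times L$ matrices that contains $I$ and is closed under products and transposition. The noise covariance ranges over the set $\mathcal P$ of symmetric positive-definite elements of $\mathcal A$. The main examples of $\mathcal A$ are the diagonal matrices and the block-diagonal matrices.

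Let $\Pi$ be the orthogonal projection onto $\mathcal A$. In the main examples, it deletes the entries outside the blocks. It satisfies $\Pi(I)=I$, preserves the trace, and obeys $\Pi(DXD')=D\Pi(X)D'$ for $D,D'\in\mathcal A$.

Any function of a symmetric element of $\mathcal A$ is a polynomial in that element, and so lies in $\mathcal A$. It follows that $\Pi$ preserves the semidefinite order. Indeed, if $X\succeq0$ and $P$ projects onto the negative eigenspace of $\Pi(X)$, then $\mathrm{tr}(P\Pi(X))=\mathrm{tr}(PX)\ge0$, which forces $P=0$.

A *geodesic* through a positive-definite matrix $\Psi$ is a curve

$$\Psi(s)=\Psi^{1/2}e^{-sE}\Psi^{1/2},\qquad E=E^\top. \tag{1}$$

Any two points $\Psi(0),\Psi(1)\in\mathcal P$ are joined by such a curve with $E\in\mathcal A$, and their distance is $\mathrm{dist}(\Psi(0),\Psi(1))=\|E\|_{\mathrm{Fro}}$. A function is *geodesically convex* if it is convex in $s$ along every geodesic. For diagonal matrices, this is ordinary convexity in the logarithms of the variances.

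### 2.2 Matrix Factorization with Unknown Noise Covariance

Let $V\in\mathbb R^{L\times M}$ hold $M$ samples of $L$ variables. With scores $A\in\mathbb R^{M\times H}$, loadings $B\in\mathbb R^{L\times H}$, and $\Psi\in\mathcal P$, the model is

$$p(V|A,B,\Psi)\propto|\Psi|^{-M/2}\exp\Big(-\tfrac12\|\Psi^{-1/2}(V-BA^\top)\|_{\mathrm{Fro}}^2\Big), \tag{2}$$

$$p(A)\propto\exp\Big(-\tfrac\lambda2\|A\|_{\mathrm{Fro}}^2\Big),\qquad p(B|\Psi)\propto|\Psi|^{-H/2}\exp\Big(-\tfrac\lambda2\|\Psi^{-1/2}B\|_{\mathrm{Fro}}^2\Big). \tag{3}$$

The precision $\lambda>0$ is fixed. Different prior variances $c_a^2$ and $c_b^2$ for the two factors reduce to this form by rescaling, with $\lambda=1/(c_ac_b)$. Scaling the prior of $B$ by $\Psi$ is the conjugate choice in Bayesian FA (Press and Shigemasu, 1989).

We put

$$S=VV^\top,\qquad \overline\Psi=\Pi(S)/M.$$

In the block-diagonal case, $\overline\Psi$ collects the sample covariances of the views.

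### 2.3 Variational Bayesian Approximation

VB minimizes the free energy

$$F=\Big\langle\log\frac{r_A(A)\,r_B(B)}{p(V|A,B,\Psi)\,p(A)\,p(B|\Psi)}\Big\rangle_{r_Ar_B}$$

over distributions $r_A,r_B$ and over $\Psi\in\mathcal P$. Here, $\langle\cdot\rangle$ denotes expectation.

Replacing first $r_B$ and then $r_A$ by its optimum given the other shows that only Gaussian distributions need to be considered. Under $r_A$, the matrix $A$ has mean $\widehat A$ and covariance $\Sigma_A\otimes I_M$. Under $r_B$, the matrix $B$ has mean $\widehat B$ and covariance $\Sigma_B\otimes\Psi$. Define

$$G_A=\widehat A^\top\widehat A+M\Sigma_A,\qquad G_B=\widehat B^\top\Psi^{-1}\widehat B+L\Sigma_B.$$

Up to an additive constant,

$$\begin{aligned}2F={}&M\log|\Psi|+\mathrm{tr}(\Psi^{-1}S)-2\,\mathrm{tr}(\widehat A^\top V^\top\Psi^{-1}\widehat B)+\mathrm{tr}(G_AG_B)\\&+\lambda\,\mathrm{tr}(G_A+G_B)-M\log|\Sigma_A|-L\log|\Sigma_B|.\end{aligned} \tag{4}$$

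The standard algorithm, called *iterated conditional modes* (ICM) by Nakajima et al. (2013), repeats the following updates in order:

$$\Sigma_B=(G_A+\lambda I)^{-1},\qquad \widehat B=V\widehat A\Sigma_B, \tag{5}$$

$$\Psi=\Pi(S-V\widehat A\widehat B^\top)/M, \tag{6}$$

$$\Sigma_A=(G_B+\lambda I)^{-1},\qquad \widehat A=V^\top\Psi^{-1}\widehat B\Sigma_A. \tag{7}$$

Equations (5) and (6) minimize $F$ jointly over $(\widehat B,\Sigma_B,\Psi)$, and Equation (7) minimizes it over $(\widehat A,\Sigma_A)$. The fixed points of these updates are the stationary points of $F$.

## 3. Theoretical Analysis

In this section, we first eliminate the factors (Section 3.1) and establish convexity and uniqueness (Section 3.2). We then analyze ICM (Section 3.3) and an algorithm with an explicit rate (Section 3.4).

### 3.1 Reduction to the Noise Covariance

For $x\ge0$, let

$$g_+(x)=\frac{L+M+\sqrt{(M-L)^2+4\lambda^2x}}{2},\qquad g(x)=\min\{x,g_+(x)\}. \tag{8}$$

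The value $g_+(x)$ is the larger root $z$ of $(z-L)(z-M)=\lambda^2x$. Define the threshold $\widetilde\gamma>0$ by $g_+(\widetilde\gamma^2)=\widetilde\gamma^2$, or equivalently by

$$(\widetilde\gamma^2-L)(\widetilde\gamma^2-M)=\lambda^2\widetilde\gamma^2,\qquad \widetilde\gamma^2>\max(L,M). \tag{9}$$

The function $g$ is concave and strictly increasing, and $g(x)=x$ exactly when $x\le\widetilde\gamma^2$. We also define

$$w(x)=g(x)/x,\quad w(0)=1,\qquad f(x)=\int_0^xw(y)\,dy.$$

Since $w$ is non-increasing, $f$ is concave and $g(x)\le f(x)\le x$. These functions act on symmetric matrices through the eigenvalues.

With $X_\Psi=\Psi^{-1/2}S\Psi^{-1/2}$ and $Y_\Psi=V^\top\Psi^{-1}V$, let

$$\Omega(\Psi)=M\log|\Psi|+\mathrm{tr}\,f(X_\Psi),\qquad \widehat U(\Psi)=V\big(I-w(Y_\Psi)\big). \tag{10}$$

The matrix $\Psi^{-1/2}\widehat U(\Psi)$ is obtained from $\Psi^{-1/2}V$ by replacing each singular value $\gamma$ with $\widehat\gamma=\gamma(1-w(\gamma^2))$. Its rank is the number of singular values above $\widetilde\gamma$.

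The next proposition is the solution of Nakajima et al. (2013, 2015), applied to the whitened matrix. Appendix A derives it again, because we also need to know the other stationary points.

**Proposition 1** *Fix $\Psi$. The minimum of $2F$ over $(\widehat A,\widehat B,\Sigma_A,\Sigma_B)$ is at least $\Omega(\Psi)+c_0$, where $c_0$ depends only on $L,M,H,\lambda$. Equality holds if and only if $H\ge\mathrm{rank}\,\widehat U(\Psi)$. In that case, every minimizer satisfies $\widehat B\widehat A^\top=\widehat U(\Psi)$.*

### 3.2 Geodesic Convexity and the Global Solution

Substituting $\widehat U(\Psi)$ into Equation (6) gives the map

$$T(\Psi)=\frac1M\Pi\big(Vw(Y_\Psi)V^\top\big)=\frac1M\Psi^{1/2}\,\Pi\big(g(X_\Psi)\big)\,\Psi^{1/2}. \tag{11}$$

Our main result is the following (the proof is given in Appendix B).

**Theorem 2** *The function $\Omega$ is geodesically convex. If $\overline\Psi\succ0$, the following statements hold.*

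*(i) $\Omega$ has exactly one stationary point $\widehat\Psi$ in $\mathcal P$. It is the global minimizer and the unique fixed point of $T$.*

*(ii) This point satisfies*

$$\min\Big\{1,\frac{\lambda^2}{LM}\Big\}\,\overline\Psi\preceq\widehat\Psi\preceq\overline\Psi. \tag{12}$$

*(iii) Let $\widehat U=\widehat U(\widehat\Psi)$ and $\widehat H=\mathrm{rank}\,\widehat U$. For every $H\ge\widehat H$, and in particular for $H=\min(L,M)$, the free energy attains its minimum. Every minimizer has $\Psi=\widehat\Psi$ and $\widehat B\widehat A^\top=\widehat U$.*

The condition $\overline\Psi\succ0$ is necessary. If it fails, shrinking $\Psi$ on the kernel of $\overline\Psi$ sends $\Omega$ to $-\infty$. The full matrix $S$ may be singular, so the case $L>M$ is included.

The solution is *equivariant*. For an invertible $D\in\mathcal A$, the substitution $(V,\Psi)\to(DV,D\Psi D^\top)$ preserves $Y_\Psi$ and changes $\Omega$ by a constant. The estimates for the data $DV$ are therefore $D\widehat\Psi D^\top$ and $D\widehat U$.

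### 3.3 Global Convergence of the Standard Algorithm

The free energy (4) remains non-convex in the original variables, and ICM does not minimize over both factors before updating $\Psi$. It nevertheless finds the global solution (the proof is given in Appendix C).

**Theorem 3** *Assume that $\overline\Psi\succ0$ and $H\ge\mathrm{rank}\,V$.*

*(i) Every stationary point of $F$ is either a global minimizer or has a direction of strictly negative curvature.*

*(ii) Start ICM from any $\Sigma_A\succ0$ and any $\widehat A$ with $\mathrm{rank}(V\widehat A)=\mathrm{rank}\,V$. Then the iterates converge to a global minimizer of $F$.*

A Gaussian random initialization satisfies the rank condition almost surely, so restarts are unnecessary.

### 3.4 Computation in a Polynomial Number of Steps

Theorem 3 gives no rate. To obtain one, we iterate the map (11):

$$\Psi^{(0)}=\overline\Psi,\qquad \Psi^{(t+1)}=T(\Psi^{(t)}).$$

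Each step whitens the data, computes one SVD, and re-estimates the noise. Define

$$\ell=4+2\log\Big(L+\frac{L^2M}{\lambda^2}\Big),\qquad \kappa=\min\Big\{1,\frac{\lambda^2}{2LM\ell}\Big\}. \tag{13}$$

**Theorem 4** *If $\overline\Psi\succ0$, then for all $t\ge0$,*

$$\mathrm{dist}(\Psi^{(t)},\widehat\Psi)^2\le\frac{L}{\kappa^2}\Big(1-\frac{\kappa}{L\ell}\Big)^t.$$

The proof is given in Appendix B. Accuracy $\eta$ is reached within $(L\ell/\kappa)\log(L/(\kappa\eta)^2)$ steps. This bound involves no spectral gap and no condition number of the data.

## 4. Factor Analysis and Canonical Correlation Analysis

In this section, we spell out the results for the usual noise structures.

### 4.1 Factor Analysis

For diagonal $\Psi$, the condition $\overline\Psi\succ0$ says that no row of $V$ is zero. The VB problem is then a convex minimization in the $L$ log-variances. The selected number of factors does not depend on the units of the variables, and Inequality (12) excludes Heywood cases for every data set.

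The same results cover one noise variance per view. They also cover PCA, which is the case $\mathcal A=\mathbb RI$.

### 4.2 Canonical Correlation Analysis

For block-diagonal $\Psi$, the results apply to any number of views. With two views, the solution has a closed form.

By equivariance, we may use canonical coordinates. In these coordinates, $S/M$ is a direct sum of an identity matrix and blocks $\begin{pmatrix}1&\rho_h\\ \rho_h&1\end{pmatrix}$, where the $\rho_h$ are the sample canonical correlations.

**Corollary 1** *Assume that there are two views, $\overline\Psi\succ0$, and all $\rho_h<1$. In canonical coordinates, $\widehat\Psi$ is diagonal. Its entry is $1$ on each unpaired coordinate and $\psi_h$ on both coordinates of the $h$-th pair.*

*If $M(1+\rho_h)\le\widetilde\gamma^2$, the pair is pruned and $\psi_h=1$. Otherwise, the pair contributes one component, and*

$$\psi_h=\frac{\lambda^2M(1+\rho_h)}{(z_h-L)(z_h-M)},$$

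*where $z_h$ is the larger root of*

$$(1-\rho_h)(z-L)(z-M)=\lambda^2(1+\rho_h)(2M-z).$$

To see this, it suffices by Theorem 2 to exhibit a fixed point of $T$. On the $h$-th pair, $X_\Psi$ has eigenvalues $x_\pm=M(1\pm\rho_h)/\psi_h$, and the fixed-point equation reads $g(x_+)+g(x_-)=2M$. By monotonicity, it has one solution $\psi_h$. That solution has $g(x_-)\le M<\widetilde\gamma^2$, so $g(x_-)=x_-$. The two branches of $g(x_+)$ give the two cases, with $z_h=g(x_+)$ in the second. On unpaired coordinates, the equation is $g(M)=M$, which holds.

## 5. Dimensionality Recovery

In this section, we study the global solution for data generated as

$$V=\Psi^{*1/2}(U+\Xi),\qquad \Psi^*\in\mathcal P.$$

The entries of $\Xi$ are independent standard Gaussian variables. The whitened signal $U$ is a fixed matrix of rank $H^*$ with singular values $\theta_1\ge\theta_2\ge\cdots$.

We assume that all elements of $\mathcal A$ are block-diagonal for a fixed partition into views of size at most $d$. For FA, $d=1$. Let $P_U$ project onto the column space of $U$, and define the *coherence* $\mu$ as the largest operator norm of a diagonal block of $P_U$.

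We choose $\varepsilon\in(0,1]$ and determine $\lambda$ from Equation (9) with

$$\widetilde\gamma=(1+\varepsilon)(\sqrt L+\sqrt M). \tag{14}$$

This choice requires no knowledge of the signal or the noise. For $\beta\in(0,1)$, put

$$\Delta=\sqrt{\frac{d+H^*+2\log(8L/\beta)}{\min(L,M)}}+\sqrt{\frac{\mu\,\widetilde\gamma(\widetilde\gamma+\theta_1)}{M}},\qquad \delta=40\Delta. \tag{15}$$

**Theorem 5** *Assume that $\Delta\le\varepsilon^2/6000$. With probability at least $1-\beta$, we have $\overline\Psi\succ0$, and the following statements hold.*

*(i) $(1-\delta)\Psi^*\preceq\widehat\Psi\preceq(1+\delta)\Psi^*$.*

*(ii) $\widehat H\le H^*$.*

*(iii) $\widehat H\ge h$ for every $h$ with $\gamma_h(\Psi^{*-1/2}V)>\sqrt{1+\delta}\,\widetilde\gamma$. In particular, $\widehat H=H^*$ if $\theta_{H^*}\ge2.1\,\widetilde\gamma$.*

The proof is given in Appendix D, and the constants are not optimized. It constructs a fixed point of $T$ near $\Psi^*$, which Theorem 2 identifies as the global solution. No gap between the signal singular values is needed.

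**Corollary 2** *Let $M\to\infty$ with $L/M\to\alpha\in(0,\infty)$ and $H^*\ge1$. Assume that*

$$d+H^*=o(M),\qquad \mu\Big(1+\frac{\theta_1}{\sqrt M}\Big)\to0,\qquad \liminf\frac{\theta_{H^*}^2}{M}\ge\tau>\sqrt\alpha.$$

*Let $\varepsilon$ either be fixed with $(1+\varepsilon)^2(1+\sqrt\alpha)^2<(1+\tau)(\alpha+\tau)/\tau$, or tend to zero slowly enough that $\Delta=o(\varepsilon^2)$ for $\beta=1/L$. Then $\widehat H=H^*$ with probability tending to one, for any sequence of noise covariances $\Psi^*\in\mathcal P$.*

The value $\tau=\sqrt\alpha$ is where a signal singular value separates from the noise spectrum when $\Psi^*$ is known (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2012). Under these conditions, learning the noise covariance therefore costs nothing in the threshold.

As an example, consider FA with $\mu=O(H^*/L)$. Weak factors, with $\theta_1=O(\sqrt M)$, may number $o(M)$. If $H^*=o(\sqrt M)$, factors near the threshold may coexist with pervasive factors of strength $O(M)$.

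## 6. Discussion

In this section, we give two extensions of the convexity result (Section 6.1) and discuss the role of our assumptions (Section 6.2).

### 6.1 Extensions

Suppose that the samples also have an unknown covariance $\Phi\in\mathbb R^{M\times M}$. By this we mean that $\Psi^{-1/2}V\Phi^{-1/2}$ follows the model (2)–(3) with identity noise covariance. For $H\ge\mathrm{rank}\,V$, Proposition 1 reduces $2F$, up to a constant, to

$$\Omega(\Psi,\Phi)=M\log|\Psi|+L\log|\Phi|+\sum_hf\big(\gamma_h(\Psi^{-1/2}V\Phi^{-1/2})^2\big).$$

**Theorem 6** *The function $\Omega(\Psi,\Phi)$ is jointly geodesically convex. If $H\ge L+M+1$, so is the exact negative log marginal likelihood $-\log p(V|\Psi,\Phi)$.*

The proof is given in Appendix E. The first statement covers noise whose level varies over both rows and columns, although it does not assert that a minimizer exists. The second shows that, in sufficiently wide models, the convexity is shared by exact Bayesian inference. In particular, for FA with $H\ge L+M+1$ and independent inverse-gamma priors on the noise variances, the exact posterior of the log-variances is log-concave.

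### 6.2 Role of the Assumptions

Uniqueness requires a proper prior. For $L\le M$ and $\lambda\to0$, the function $g$ tends to $\min(x,M)$. The limit of $\Omega$ is still geodesically convex, but it is constant on $\{\Psi\preceq S/M\}$. This is the non-identifiability of the saturated FA model.

The common prior variance is also essential to our argument. In empirical VB with one variance per component, the estimate $\widehat\gamma$ jumps at its threshold (Nakajima et al., 2013), so $\gamma(\gamma-\widehat\gamma)$ is not increasing. We make no claim for that setting, for loading priors that are not scaled by the noise, or for matrices with missing entries.

## 7. Conclusion

We studied VB for fully-observed FA and multi-view CCA with a noise-scaled isotropic prior and enough components. After the factors are eliminated, the free energy is geodesically convex in the noise covariance. When the views have non-singular sample covariances, this gives a unique non-degenerate estimate, global convergence of the standard algorithm from full-rank initializations, and a polynomial iteration bound. Under the conditions of Section 5, the same estimate recovers the rank down to the spectral threshold for known noise. Whether similar guarantees hold when the prior variances are learned remains open.

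## Appendix A. Proof of Proposition 1

Fix $\Psi$, and write $\widetilde V=\Psi^{-1/2}V$, $\widetilde B=\Psi^{-1/2}\widehat B$, and $x_0=\widetilde\gamma^2$. The free energy is invariant under a common rotation of the $H$ components.

The next lemma describes all stationary points. Its last part follows the classical saddle-point argument for probabilistic PCA (Tipping and Bishop, 1999).

**Lemma 7** *Suppose that Equations (5) and (7) hold. After a rotation, the following statements are true.*

*(a) $\Sigma_B=\mathrm{diag}(1/p_h)$ and $\Sigma_A=\mathrm{diag}(1/q_h)$. The columns $a_h$ of $\widehat A$ are mutually orthogonal, and so are the columns $b_h$ of $\widetilde B$.*

*(b) Put $y_h=p_hq_h$. Each component is either null or active. A null component has $a_h=0$, $b_h=0$, and $y_h=x_0$. An active component has $y_h>x_0$ and*

$$b_ha_h^\top=\sqrt{y_h}\,(1-w(y_h))\,u_hv_h^\top,$$

*where $(u_h,v_h)$ is a singular pair of $\widetilde V$ with singular value $\sqrt{y_h}$.*

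*(c) For a constant $c_0$ depending only on $L,M,H,\lambda$,*

$$2F=c_0+M\log|\Psi|+\mathrm{tr}\,X_\Psi-\sum_{h\ \mathrm{active}}\big(y_h-f(y_h)\big).$$

*(d) Call the point complete if its active components exhaust the singular values above $\widetilde\gamma$, counted with multiplicity. If $H\ge\mathrm{rank}\,V$ and the point is not complete, then $F$ has a direction of strictly negative curvature.*

**Proof** Equations (5) and (7) give

$$G_A(G_B+\lambda I)=\widehat A^\top\widetilde V^\top\widetilde B+MI,\qquad (G_A+\lambda I)G_B=\widehat A^\top\widetilde V^\top\widetilde B+LI.$$

Subtracting, we get $\lambda(G_A-G_B)=(M-L)I$. One rotation therefore diagonalizes both $G_A$ and $G_B$. It then also diagonalizes $\Sigma_A$, $\Sigma_B$, $\widehat A^\top\widehat A$, and $\widetilde B^\top\widetilde B$, which proves (a).

We drop the index $h$. The equations for one component are

$$qa=\widetilde V^\top b,\qquad pb=\widetilde Va,\qquad p-\lambda=\|a\|^2+M/q,\qquad q-\lambda=\|b\|^2+L/p.$$

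Put $m=b^\top\widetilde Va=q\|a\|^2=p\|b\|^2\ge0$. The last two equations become

$$y-m-M=\lambda q>0,\qquad y-m-L=\lambda p>0.$$

Multiplying them shows that $y-m=g_+(y)$. If $m=0$, then $y=x_0$ and the component is null. If $m>0$, then $y>x_0$, and the normalized vectors form a singular pair with singular value $\sqrt{pq}$. Since $\|a\|\|b\|=m/\sqrt y$, this proves (b).

Apart from the first two terms of Equation (4), $2F$ is a sum over components. Each component contributes

$$y-2m-\lambda^2+M\log q+L\log p.$$

Up to a constant, this equals $j(y)-y$, where

$$j(y)=2g_+(y)+M\log(g_+(y)-M)+L\log(g_+(y)-L).$$

Differentiating, and using $(g_+-L)(g_+-M)=\lambda^2y$, we obtain

$$j'=g_+g_+'\Big(\frac1{g_+-M}+\frac1{g_+-L}\Big)=\frac{g_+}{y}.$$

Hence $j(y)-j(x_0)=f(y)-x_0$ for $y\ge x_0$. An active component thus contributes $f(y)-y$ relative to a null one, which proves (c).

If the point is not complete, there is a singular pair $(u,v)$ with singular value $\gamma>\widetilde\gamma$ that is orthogonal to all active pairs. Since $H\ge\mathrm{rank}\,V$, some component $h$ is null. Setting $a_h=sv/\sqrt{q_h}$ and $b_h=su/\sqrt{p_h}$ changes $2F$ by

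$$2s^2(1-\gamma/\widetilde\gamma)+s^4/x_0.$$

This proves (d). ■

Up to a constant, $F$ is the sum of $(M/2)\log|\Psi|$, a non-negative expected loss, and two Gaussian Kullback–Leibler divergences. These divergences have compact sublevel sets in $(\widehat A,\widetilde B,\Sigma_A,\Sigma_B)$. Hence the minimum for fixed $\Psi$ is attained at a stationary point.

Since $y-f(y)>0$ exactly when $y>x_0$, Lemma 7(c) gives $2F\ge c_0+\Omega(\Psi)$, with equality exactly at complete points. A complete point requires $H\ge\mathrm{rank}\,\widehat U(\Psi)$. Conversely, under this condition one is constructed by setting $\lambda p=g_+(y)-L$, $\lambda q=g_+(y)-M$, and $m=y-g_+(y)$ for each component. By Lemma 7(b), every complete point has $\widehat B\widehat A^\top=\widehat U(\Psi)$. This proves Proposition 1. ■

## Appendix B. Proof of Theorem 2 and Theorem 4

We use standard facts on majorization (Bhatia, 1997, Chapters I and II). We write $\wedge^kW$ for the $k$-th compound matrix of $W$. It is multiplicative in $W$, and its singular values are the products of $k$ singular values of $W$ with distinct indices.

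### B.1 Convexity

The following lemma is a known consequence of log-majorization. We include its short proof.

**Lemma 8** *Let $W(s)=e^{sE/2}We^{sE'/2}$, where $E$ and $E'$ are symmetric.*

*(a) For every $k\le\mathrm{rank}\,W$, the function $\sum_{h\le k}\log\gamma_h(W(s))$ is convex in $s$.*

*(b) Let $\phi\in C^1[0,R]$ satisfy $\phi(0)=0$, and let $x\phi'(x)$ be non-negative and non-decreasing. Then $\sum_h\phi(\gamma_h(W(s))^2)$ is convex on any interval on which $\|W(s)\|^2\le R$.*

**Proof** The matrix $\wedge^kW(s)$ is an entire function of $s\in\mathbb C$. Its norm depends only on $\mathrm{Re}\,s$, because the imaginary part contributes unitary factors. The three-lines theorem shows that $\log\|\wedge^kW(s)\|$ is convex for real $s$, which is (a).

By (a), the vector of log singular values at a midpoint is weakly majorized by the average of the vectors at the two endpoints. The function $u\mapsto\phi(e^{2u})$ is convex and non-decreasing, so its sum over coordinates is monotone under weak majorization. Using its convexity once more gives midpoint convexity, and hence (b). ■

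Along the geodesic (1), $\log|\Psi(s)|$ is affine in $s$, and $X_{\Psi(s)}$ has the same eigenvalues as

$$X(s)=e^{sE/2}X_\Psi e^{sE/2}.$$

Since $xf'(x)=g(x)$ is non-negative and increasing, Lemma 8(b) shows that $\Omega$ is geodesically convex.

For $\Psi\in\mathcal P$ and symmetric $E\in\mathcal A$, differentiation gives

$$\frac{d}{ds}\Omega(\Psi(s))\Big|_{s=0}=M\,\mathrm{tr}\big(E(N_\Psi-I)\big),\qquad N_\Psi=\frac1M\Pi\big(g(X_\Psi)\big). \tag{16}$$

Thus $\Psi$ is stationary if and only if $N_\Psi=I$, that is, $T(\Psi)=\Psi$.

### B.2 Descent and Strong Convexity

From now on, we assume that $\overline\Psi\succ0$. Since $0\prec w(Y_\Psi)\preceq I$, we have $0\prec T(\Psi)\preceq\overline\Psi$.

**Lemma 9** *For every $\Psi\in\mathcal P$,*

$$\Omega(\Psi)-\Omega(T(\Psi))\ge\frac{M\|N_\Psi-I\|_{\mathrm{Fro}}^2}{2\max(1,\|N_\Psi\|)}.$$

**Proof** Since $f$ is concave, $\mathrm{tr}f(X_\Psi)=\mathrm{tr}f(V^\top\Psi^{-1}V)$ is a concave function of $\Psi^{-1}$. Its gradient is $Vw(Y_\Psi)V^\top$. Hence, for $\Psi'\in\mathcal P$,

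$$\Omega(\Psi')\le\Omega(\Psi)+M\log\frac{|\Psi'|}{|\Psi|}+M\,\mathrm{tr}\big((\Psi'^{-1}-\Psi^{-1})T(\Psi)\big).$$

For $\Psi'=T(\Psi)$, the decrease is at least $M(\mathrm{tr}N_\Psi-L-\log|N_\Psi|)$. It remains to apply $\nu-1-\log\nu\ge(\nu-1)^2/(2\max(1,\nu))$ to each eigenvalue $\nu$ of $N_\Psi$. ■

**Lemma 10** *The sublevel sets of $\Omega$ in $\mathcal P$ are compact. Moreover, let*

$$\mathcal C=\{\Psi\in\mathcal P:\ \Psi\preceq\overline\Psi,\ \Omega(\Psi)\le\Omega(\overline\Psi)\}.$$

*For $\Psi\in\mathcal C$, we have $\|N_\Psi\|\le L\ell$. If also $\Psi'=\Psi^{1/2}e^{-E}\Psi^{1/2}\in\mathcal C$, then*

$$\Omega(\Psi')\ge\Omega(\Psi)+M\,\mathrm{tr}\big(E(N_\Psi-I)\big)+\frac{\kappa M}{2}\|E\|_{\mathrm{Fro}}^2. \tag{17}$$

**Proof** Put $x_1=\|X_\Psi\|$. We have $\Pi(X_\Psi)=M\Psi^{-1/2}\overline\Psi\Psi^{-1/2}\preceq x_1I$. Therefore,

$$\Omega(\Psi)-M\log|\overline\Psi|=\mathrm{tr}f(X_\Psi)-M\log\big|\Pi(X_\Psi)/M\big|\ge g(x_1)-LM\log(x_1/M). \tag{18}$$

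Since $g(x)$ grows like $\lambda\sqrt x$, the value $x_1$ is bounded on any sublevel set. As $f\ge0$, the equality in (18) also bounds $|\Pi(X_\Psi)|$ from below. The eigenvalues of $\Psi^{-1/2}\overline\Psi\Psi^{-1/2}$ thus stay in a compact subset of $(0,\infty)$, which proves compactness.

Next, we bound $g(x_1)$ on $\mathcal C$. The definition (8) implies

$$x\le g(x)\max\{1,g(x)/\lambda^2\}. \tag{19}$$

At $\Psi=\overline\Psi$, the left side of (18) is at most $\mathrm{tr}X_{\overline\Psi}=LM$. Let $\Psi\in\mathcal C$ and $y=g(x_1)/(LM)$. If $y\ge1$, then (18) and (19) give

$$y\le1+2\log y+\log(L+L^2M/\lambda^2).$$

Since $2\log y\le y/2+1$, we obtain $y\le\ell$. Thus $g(x_1)\le LM\ell$ and $\|N_\Psi\|\le L\ell$ on $\mathcal C$.

The geodesic from $\Psi$ to $\Psi'$ stays in $\mathcal C$, because $\Omega(\Psi(s))$ and all quadratic forms $v^\top\Psi(s)v$ are convex in $s$. Define $R$ by $g(R)=LM\ell$. On $[0,R]$, the slope of $g$ is either $1$ or $\lambda^2/(2g-L-M)$, so it is at least $\kappa$. Lemma 8(b), applied to $\phi(x)=f(x)-\kappa x$, shows that

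$$\Omega(\Psi(s))-\kappa\,\mathrm{tr}X(s)$$

is convex on $[0,1]$. Furthermore, $\overline\Psi\succeq\Psi(s)$ implies

$$\Pi(X(s))=Me^{sE/2}\Psi^{-1/2}\overline\Psi\Psi^{-1/2}e^{sE/2}\succeq MI.$$

It follows that

$$\frac{d^2}{ds^2}\mathrm{tr}X(s)=\mathrm{tr}\big(E^2\Pi(X(s))\big)\ge M\|E\|_{\mathrm{Fro}}^2.$$

Together with Equation (16), this gives Inequality (17). ■

### B.3 Proof of Theorem 2

Convexity was shown in Appendix B.1. A minimizer exists by Lemma 10, and every stationary point is a minimizer by convexity. A stationary point satisfies $\Psi=T(\Psi)\preceq\overline\Psi$, so it lies in $\mathcal C$. Inequality (17) then gives uniqueness. This proves (i) and the upper bound in (ii).

At $\widehat\Psi$, we have $\Pi(g(X_{\widehat\Psi}))=MI$, and so $\mathrm{tr}\,g(X_{\widehat\Psi})=LM$. Inequality (19) yields

$$X_{\widehat\Psi}\preceq\max(1,LM/\lambda^2)\,g(X_{\widehat\Psi}).$$

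Applying $\Pi$ gives the lower bound in (ii).

Finally, Proposition 1 gives $2F\ge\Omega(\Psi)+c_0\ge\Omega(\widehat\Psi)+c_0$. For $H\ge\widehat H$, equality is attained, and it forces $\Psi=\widehat\Psi$ and $\widehat B\widehat A^\top=\widehat U$. This proves (iii). ■

### B.4 Proof of Theorem 4

By Lemma 9, all iterates lie in $\mathcal C$. Take $\Psi'=\widehat\Psi$ in Inequality (17) and minimize its right side over $E$. Combining the result with Lemma 9, we get for $\Psi\in\mathcal C$

$$\Omega(\Psi)-\Omega(\widehat\Psi)\le\frac{M}{2\kappa}\|N_\Psi-I\|_{\mathrm{Fro}}^2\le\frac{L\ell}{\kappa}\big(\Omega(\Psi)-\Omega(T(\Psi))\big).$$

Each step therefore multiplies the gap $\Omega(\Psi)-\Omega(\widehat\Psi)$ by at most $1-\kappa/(L\ell)$. The initial gap is at most $LM/(2\kappa)$, because $0\prec N_{\overline\Psi}\preceq I$. Inequality (17) with base point $\widehat\Psi$ shows that the gap is at least $(\kappa M/2)\,\mathrm{dist}(\Psi,\widehat\Psi)^2$. These three bounds prove the theorem. ■

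## Appendix C. Proof of Theorem 3

### C.1 Stationary Points

By Lemma 7(d), a stationary point that is not complete has a direction of negative curvature. At a complete stationary point, $\widehat B\widehat A^\top=\widehat U(\Psi)$, so Equation (6) reads $\Psi=T(\Psi)$. Theorem 2 gives $\Psi=\widehat\Psi$, and Lemma 7(c) gives $2F=\Omega(\widehat\Psi)+c_0$. The point is therefore a global minimizer, which proves (i).

### C.2 Convergence of the Iterates

We use the following consequence of the Łojasiewicz inequality.

**Proposition 11** *(Attouch et al., 2013) Let $F$ be real analytic on an open set, and let $(z_t)$ be a sequence in a compact subset. Suppose that, for constants $c,c'>0$ and all $t$,*

$$F(z_t)-F(z_{t+1})\ge c\|z_{t+1}-z_t\|^2,\qquad \|\nabla F(z_{t+1})\|\le c'\|z_{t+1}-z_t\|.$$

*Then $z_t$ converges to a stationary point of $F$.*

The free energy (4) is analytic. On a sublevel set of $F$, Proposition 1 and Lemma 10 confine $\Psi$ to a compact set. The Kullback–Leibler terms then confine the other variables. Thus the sublevel sets of $F$ are compact.

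Each of the two block minimizations in ICM has a unique solution, which depends continuously on the other block. The block Hessian at this solution is positive definite. For $(\widehat A,\Sigma_A)$, this is immediate from Equation (4). For $(\widehat B,\Sigma_B,\Psi)$, the three diagonal blocks of the Hessian are positive definite. The mixed derivatives vanish at the solution, because the optimal $\widehat B$ and $\Sigma_B$ depend neither on $\Psi$ nor on each other.

Consequently, on a sublevel set, the decrease in a block update is at least a constant times the squared step length. Otherwise, there would be a convergent sequence of starting points along which the ratio tends to zero. A non-zero limiting step would contradict uniqueness, and a zero limiting step would contradict the positive-definite Hessian. This gives the first condition of Proposition 11.

After a sweep, the gradient in $(\widehat A,\Sigma_A)$ is zero. The gradient in the other block was zero just before the update (7). The second condition follows because $\nabla F$ is Lipschitz on compact sets. Hence ICM converges to a stationary point.

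### C.3 The Limit Is Complete

Let $\varrho=\mathrm{rank}\,V$. Equations (5) and (7) give the recursion

$$\widehat A_{t+1}=Y_t\widehat A_tD_t,$$

where $Y_t=V^\top\Psi^{-1}V$ and $D_t=\Sigma_B\Sigma_A$ are evaluated in the corresponding sweep. We restrict $Y_t$ to the row space of $V$, on which it is positive definite. By the assumption on the initialization, $\widehat A_1$ is then a $\varrho\times H$ matrix of full row rank.

Let $x_1\ge\dots\ge x_\varrho$ be the eigenvalues of $Y=\lim Y_t$, and let $k$ of them exceed $x_0$. Suppose that the limit point is not complete, so that $k\ge1$.

By Lemma 7, $\lim D_t$ is symmetric with eigenvalues $1/y_h$. Arrange the $y_h$ in decreasing order. The active values form a proper sub-multiset of $x_1,\dots,x_k$, and the remaining values equal $x_0$. Hence

$$y_1\cdots y_k<x_1\cdots x_k. \tag{20}$$

Taking compounds in the recursion gives

$$\|\wedge^k\widehat A_{t+1}\|\ge\big\|\wedge^kY_t\cdots\wedge^kY_1\big\|\;\gamma_{\min}(\wedge^k\widehat A_1)\prod_{i=1}^t\gamma_{\min}(\wedge^kD_i), \tag{21}$$

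where $\gamma_{\min}$ denotes the smallest singular value. The middle factor is positive, since $\wedge^k\widehat A_1$ has full row rank. Also, $\gamma_{\min}(\wedge^kD_i)\to1/(y_1\cdots y_k)$.

The positive-definite matrix $\wedge^kY$ has the simple largest eigenvalue $x_1\cdots x_k$. Split a vector $z$ into its component $z_\parallel$ along the top eigenvector and the remainder $z_\perp$. For all large $i$, the matrix $\wedge^kY_i$ preserves the cone $\|z_\perp\|\le\|z_\parallel\|$. On this cone, it multiplies $\|z_\parallel\|$ by at least $x_1\cdots x_k-o(1)$. The finitely many earlier factors are invertible. Thus the first factor in (21) is at least $(x_1\cdots x_k-o(1))^t$.

By Inequality (20), $\|\wedge^k\widehat A_t\|\to\infty$, which contradicts convergence. The limit is therefore complete, and it is a global minimizer by Appendix C.1. ■

## Appendix D. Proof of Theorem 5 and Corollary 2

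By equivariance, we assume that $\Psi^*=I$, so that $V=U+\Xi$. A subscript $k$ selects the rows of the $k$-th view. We put

$$n=\min(L,M),\qquad t=\sqrt{2\log(8L/\beta)},\qquad \gamma_e=(1+\varepsilon/2)(\sqrt L+\sqrt M).$$

The assumption on $\Delta$ implies

$$\Delta\le10^{-3},\qquad \delta\le\varepsilon^2/150,\qquad \sqrt d+\sqrt{H^*}+t\le2\Delta\sqrt n.$$

We use the following bounds (Davidson and Szarek, 2001). Consider a $p\times q$ standard Gaussian matrix with $p\ge q$. Its largest singular value exceeds $\sqrt p+\sqrt q+t$ with probability at most $e^{-t^2/2}$. Its smallest singular value is below $\sqrt p-\sqrt q-t$ with probability at most $e^{-t^2/2}$.

### D.1 Three Events

Let $Q$ be the spectral projector of $V^\top V$ for $(\gamma_e^2,\infty)$. We claim that, with probability at least $1-\beta$, the following hold for all views $k$:

$$\|\Xi\|\le\gamma_e, \tag{22}$$

$$\text{all singular values of }\Xi_k/\sqrt M\text{ lie in }[1-2\Delta,\,1+2\Delta], \tag{23}$$

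$$\|\Xi_kQ\|\le13\Delta\sqrt M. \tag{24}$$

The first two follow directly from the Gaussian bounds. On the event (22), we have $\gamma_{H^*+1}(V)\le\gamma_e$, and so $\mathrm{rank}\,Q\le H^*$.

For the third, split $\Xi Q=P_U\Xi Q+(I-P_U)\Xi Q$. On the event (22), the $k$-th block of the first term has norm at most $\sqrt\mu\,\gamma_e\le\Delta\sqrt M$.

Let $D$ be the second term multiplied by the indicator of (22). Let $O$ be an orthogonal matrix that fixes the column space of $U$ pointwise. Replacing $\Xi$ by $O\Xi$ preserves its law, its norm, and $V^\top V$, and it replaces $D$ by $OD$. Thus $D$ has the same law as $OD$, where $O$ is independent and uniformly distributed among such matrices.

Since $\mathrm{rank}\,D\le H^*$, the range of $OD$ lies in a uniformly random $H^*$-dimensional subspace of the range of $I-P_U$. Such a subspace is spanned by $\Gamma=(I-P_U)\Gamma'$, where $\Gamma'$ is an $L\times H^*$ standard Gaussian matrix. The Gaussian bounds give

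$$\|(OD)_k\|\le\gamma_e\frac{\|\Gamma_k\|}{\gamma_{\min}(\Gamma)}\le\gamma_e\frac{\sqrt d+\sqrt{H^*}+t}{\sqrt{L-H^*}-\sqrt{H^*}-t}\le\gamma_e\frac{4\Delta\sqrt n}{\sqrt L}\le12\Delta\sqrt M.$$

In the last step, we used $\gamma_e\le3\sqrt{\max(L,M)}$. If $H^*=0$, then $D=0$ and this step is unnecessary.

The total failure probability is at most $(3L+2)e^{-t^2/2}\le\beta$, which proves the claim. Since $d\le M$, we also have $\overline\Psi\succ0$ almost surely. The rest of the proof is deterministic.

### D.2 A Fixed Point Near the Truth

Let $\mathcal B=\{\Psi\in\mathcal P:\|\Psi-I\|\le\delta\}$. We show that $T$ maps $\mathcal B$ into itself.

Fix $\Psi\in\mathcal B$. Put $W=w(Y_\Psi)$, and let $P$ be the spectral projector of $Y_\Psi$ for $(\widetilde\gamma^2,\infty)$. Then $I-P\preceq W\preceq I$.

*Step 1: comparing the projectors.* Let $Z=(I-Q)P$, and let $J$ be the pseudo-inverse of $Y_\Psi P$. We have

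$$ZY_\Psi-V^\top VZ=(I-Q)V^\top(\Psi^{-1}-I)VP.$$

Multiplying by $J$ on the right gives

$$Z=V^\top VZJ+(I-Q)V^\top(\Psi^{-1/2}-\Psi^{1/2})\,\Psi^{-1/2}VJ.$$

The factors satisfy $\|V^\top VZ\|\le\gamma_e^2\|Z\|$, $\|J\|\le\widetilde\gamma^{-2}$, $\|(I-Q)V^\top\|\le\gamma_e$, and $\|\Psi^{-1/2}VJ\|\le\widetilde\gamma^{-1}$. Also, $\|\Psi^{-1/2}-\Psi^{1/2}\|\le\sqrt2\,\delta$. The ratio $\chi=\gamma_e/\widetilde\gamma$ obeys $\chi^{-1}-\chi\ge\varepsilon/2$. Hence

$$\|Z\|\le\frac{\sqrt2\,\delta\chi}{1-\chi^2}\le\frac{3\delta}{\varepsilon}.$$

With (23) and (24), this yields

$$b:=\|\Xi_kP\|/\sqrt M\le13\Delta+6\delta/\varepsilon. \tag{25}$$

*Step 2: the residual signal.* Since $g$ is increasing and concave with $g(0)=0$,

$$\|VW^{1/2}\|^2\le(1+\delta)\,g(\|Y_\Psi\|)\le\frac{1+\delta}{1-\delta}\,g(\|V\|^2)\le2g(\|V\|^2).$$

Equations (8) and (9) give $g(x)\le\max(L,M)+\lambda\sqrt x$ and $\lambda\le\widetilde\gamma$. As $\|V\|\le\theta_1+\widetilde\gamma$, it follows that $g(\|V\|^2)\le2\widetilde\gamma(\widetilde\gamma+\theta_1)$. Therefore,

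$$\|UW^{1/2}\|\le\|VW^{1/2}\|+\gamma_e\le3\sqrt{\widetilde\gamma(\widetilde\gamma+\theta_1)}.$$

Using $U_k=(P_U)_kU$ and $\|(P_U)_k\|\le\sqrt\mu$, we obtain

$$a:=\|U_kW^{1/2}\|/\sqrt M\le3\Delta. \tag{26}$$

*Step 3: the update.* Let $z$ be a unit vector in the $k$-th view. By (23) and $I-P\preceq W\preceq I$,

$$(1-2\Delta)^2-b^2\le\frac1M\|W^{1/2}\Xi_k^\top z\|^2\le(1+2\Delta)^2.$$

Replacing $\Xi_k$ by $V_k$ changes the normalized norm by at most $a$. It follows from (25) and (26) that

$$\Big\|\frac1MV_kWV_k^\top-I\Big\|\le6\Delta+4a+b^2\le19\Delta+\frac{72\delta^2}{\varepsilon^2}\le19\Delta+\frac\delta2\le\delta.$$

The projection $\Pi$ depends only on the diagonal blocks, fixes $I$, and preserves order. Hence $T(\Psi)\in\mathcal B$.

The set $\mathcal B$ is compact and convex, and $T$ is continuous. By Brouwer's theorem, $T$ has a fixed point in $\mathcal B$. By Theorem 2, this point is $\widehat\Psi$, which proves (i).

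From (i), we get

$$\frac{\gamma_h(V)}{\sqrt{1+\delta}}\le\gamma_h(\widehat\Psi^{-1/2}V)\le\frac{\gamma_h(V)}{\sqrt{1-\delta}}.$$

Since $\gamma_{H^*+1}(V)\le\gamma_e\le\sqrt{1-\delta}\,\widetilde\gamma$, the upper bound gives (ii). The lower bound gives (iii), and the last assertion there follows from $\gamma_{H^*}(V)\ge\theta_{H^*}-\gamma_e$. This proves Theorem 5. ■

### D.3 Proof of Corollary 2

With $\beta=1/L$, the assumptions give $\Delta\to0$, so Theorem 5 applies for large $M$. Since $(1+\tau)(\alpha+\tau)/\tau>(1+\sqrt\alpha)^2$, it suffices to show that

$$\gamma_{H^*}(U+\Xi)^2/M\ge(1+\tau)(\alpha+\tau)/\tau-o_P(1). \tag{27}$$

This is known for fixed rank and bounded spikes (Benaych-Georges and Nadakuditi, 2012). To allow $H^*$ to grow, we use a band reduction of the kind employed by Bloemendal and Virág (2016).

Put $r=H^*$, and rotate so that $U$ is supported on its leading $r\times r$ block. By the Gaussian bounds, the first $r$ rows of $V$ have smallest singular value at least $\sqrt M(\sqrt{1+\tau}-o_P(1))$.

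Rotate the columns so that these rows become $(D_1,0)$ with $D_1\succeq0$. Next, rotate the remaining rows so that their first $r$ columns become $(C_1,0)^\top$ with $C_1\succeq0$. Repeat these two operations on the remaining submatrix. Each rotation is independent of the entries not yet used, so those entries stay standard Gaussian.

After a fixed number $j$ of rounds, the leading $jr\times jr$ submatrix is block bidiagonal. Its diagonal blocks are $D_1,\dots,D_j$, and its subdiagonal blocks are $C_1,\dots,C_{j-1}$. Since $r=o(M)$, in operator norm,

$$C_i/\sqrt M=\sqrt\alpha\,I+o_P(1),\qquad D_i/\sqrt M=I+o_P(1)\quad(i\ge2).$$

Multiplying the first block row by a contraction, we may replace $D_1$ by $\sqrt M(\sqrt{1+\tau}-o_P(1))I$. This does not increase any singular value. Therefore,

$$\gamma_r(V)/\sqrt M\ge\|K_j\|-o_P(1),$$

where $K_j$ is the $j\times j$ bidiagonal matrix with diagonal $(\sqrt{1+\tau},1,\dots,1)$ and subdiagonal entries $\sqrt\alpha$.

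As $j\to\infty$, $\|K_j\|$ tends to the norm of the corresponding operator $K_\infty$ on square-summable sequences. The operator $K_\infty^\top K_\infty$ is tridiagonal, with diagonal $(1+\tau+\alpha,1+\alpha,1+\alpha,\dots)$ and off-diagonal entries $\sqrt\alpha$. The sequence $((\sqrt\alpha/\tau)^i)_{i\ge1}$ is square-summable, and it is an eigenvector with eigenvalue $(1+\tau)(\alpha+\tau)/\tau$. This proves Inequality (27). ■

## Appendix E. Proof of Theorem 6

Along a pair of geodesics, both log-determinants are affine. The whitened matrix has the same singular values as a curve $W(s)$ of the form in Lemma 8. The first statement thus follows from Lemma 8(b).

For the second statement, write

$$p(V|\Psi,\Phi)=|\Psi|^{-M/2}|\Phi|^{-L/2}\,p_0(\Psi^{-1/2}V\Phi^{-1/2}),$$

where $p_0$ is the marginal likelihood for identity covariances. Under that model, $BA^\top$ is an off-diagonal block of a Wishart matrix of size $L+M$ with $H$ degrees of freedom. For $H\ge L+M+1$, the Wishart density is log-concave. Marginalization and convolution with the Gaussian noise preserve log-concavity (Prékopa, 1973), so $-\log p_0$ is convex.

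By orthogonal invariance, $-\log p_0$ is a convex function of the singular values that is invariant under permutations and sign changes. Such a function is monotone under weak majorization. By Lemma 8(a), the singular values at a midpoint of $W(s)$ are weakly majorized by the geometric means of those at the endpoints, and hence by the arithmetic means. It follows that $-\log p_0(W(s))$ is convex in $s$. ■

## References

H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods. *Mathematical Programming*, 137:91–129, 2013.

F. R. Bach and M. I. Jordan. A probabilistic interpretation of canonical correlation analysis. Technical Report 688, Department of Statistics, University of California, Berkeley, 2005.

J. Baik, G. Ben Arous, and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability*, 33:1643–1697, 2005.

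F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis*, 111:120–135, 2012.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

A. Bloemendal and B. Virág. Limits of spiked random matrices II. *Annals of Probability*, 44:2726–2769, 2016.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366, 2001.

E. Dobriban and A. B. Owen. Deterministic parallel analysis: an improved method for selecting factors and principal components. *Journal of the Royal Statistical Society B*, 81:163–183, 2019.

J. Fan, J. Guo, and S. Zheng. Estimating number of factors by adjusted eigenvalues thresholding. *Journal of the American Statistical Association*, 117:852–861, 2022.

Z. Ghahramani and M. J. Beal. Variational inference for Bayesian mixtures of factor analysers. In *Advances in Neural Information Processing Systems 12*, 2000.

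K. G. Jöreskog. Some contributions to maximum likelihood factor analysis. *Psychometrika*, 32:443–482, 1967.

Y.-H. Kao and B. Van Roy. Learning a factor model via regularized PCA. *Machine Learning*, 91:279–303, 2013.

K. Khamaru and R. Mazumder. Computation of the maximum likelihood estimator in low-rank factor analysis. *Mathematical Programming*, 176:279–310, 2019.

A. Klami, S. Virtanen, and S. Kaski. Bayesian canonical correlation analysis. *Journal of Machine Learning Research*, 14:965–1003, 2013.

W. Leeb and E. Romanov. Optimal spectral shrinkage and PCA with heteroscedastic noise. *IEEE Transactions on Information Theory*, 67:3009–3037, 2021.

S. Nakajima, M. Sugiyama, S. D. Babacan, and R. Tomioka. Global analytic solution of fully-observed variational Bayesian matrix factorization. *Journal of Machine Learning Research*, 14:1–37, 2013.

S. Nakajima, R. Tomioka, M. Sugiyama, and S. D. Babacan. Condition for perfect dimensionality recovery by variational Bayesian PCA. *Journal of Machine Learning Research*, 16:3757–3811, 2015.

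A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

S. J. Press and K. Shigemasu. Bayesian inference in factor analysis. In *Contributions to Probability and Statistics: Essays in Honor of Ingram Olkin*. Springer, 1989.

D. B. Rubin and D. T. Thayer. EM algorithms for ML factor analysis. *Psychometrika*, 47:69–76, 1982.

J. Saunderson, V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM Journal on Matrix Analysis and Applications*, 33:1395–1416, 2012.

S. Sra and R. Hosseini. Conic geometric optimization on the manifold of positive definite matrices. *SIAM Journal on Optimization*, 25:713–739, 2015.

M. E. Tipping and C. M. Bishop. Probabilistic principal component analysis. *Journal of the Royal Statistical Society B*, 61:611–622, 1999.

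L. Tunçel, S. A. Vavasis, and J. Zhou. Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices. arXiv preprint, 2022.

C. Wang. Variational Bayesian approach to canonical correlation analysis. *IEEE Transactions on Neural Networks*, 18:905–910, 2007.

A. Wiesel. Geodesic convexity and covariance estimation. *IEEE Transactions on Signal Processing*, 60:6182–6189, 2012.

M. Yi and D. E. Tyler. Shrinking the covariance matrix using convex penalties on the matrix-log transformation. *Journal of Computational and Graphical Statistics*, 30:442–451, 2021.

A. R. Zhang, T. T. Cai, and Y. Wu. Heteroskedastic PCA: algorithm, optimality, and applications. *Annals of Statistics*, 50:53–80, 2022.

J.-H. Zhao and P. L. H. Yu. A note on variational Bayesian factor analysis. *Neural Networks*, 22:988–997, 2009.
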